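\documentclass[preprint,12pt,nopreprintline]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\B}{\mathcal B}
\newcommand{\K}{\mathcal K}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\seeproof}[1]{\par\noindent See \ref{#1} for the proof.\par\medskip}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of the Dynamic-Regret Bound for Discounted Gain Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The gain of a score-driven filter can be learned by a mirror step that is
pulled towards a reference gain. Lillo, Livieri, and Palmari bound the dynamic
regret of this step. We give a shorter, self-contained proof of their theorem,
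with the same hypotheses and constants. At each date, the next gain minimises
an explicit convex function. We compare the values of this function at the next
gain and at the comparator, and add the resulting inequalities. The argument
needs neither the Bregman three-point identity nor summation by parts, and it
covers projected and discounted updates together. It also applies to some
non-Bregman penalties for which the first step of the original proof is false.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}
Score-driven filters~\cite{creal,harvey} move a time-varying parameter along
the scaled score of a predictive density. The coefficient on that score is the
\emph{gain}. Blasques et al.~\cite{blasques} let the gain follow an
autoregression driven by products of consecutive scores. Lillo et
al.~\cite{llp} identify this recursion with a discounted mirror step. Their
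main theorem~\cite[Theorem~5.6]{llp} bounds its regret against any moving
comparator, and contains their bound for projected mirror
descent~\cite[Theorem~5.3]{llp}. Livieri and Palmari~\cite{traces} go on to
study recursive gain policies, using projected-gradient bounds.

The proof in~\cite{llp} follows the usual pattern of online convex
optimisation~\cite{zinkevich,beck,orabona}. It writes out a variational
inequality for the update and converts it into divergences by applying the
three-point identity of Chen and Teboulle~\cite{chen} at each of two centres.
It then splits the linearised regret, recombines the terms, and sums by parts.
Analyses of related anchored updates rest on the same identity. Fang et
al.~\cite{fang} treat a fixed comparator under a particular discount schedule.
Jacobsen and Cutkosky~\cite{jacobsen} allow moving comparators and composite
penalties through a general regret equality. The shortest route to the theorem
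that we can assemble from earlier work treats the anchor as a composite
penalty~\cite{duchi} and quotes the proximal inequality
of~\cite[Lemma~3.2]{chen}. That route leaves the three-point identity inside
the quoted lemma, and it still sums by parts.

This note removes both computations.
\begin{enumerate}
\item \emph{One minimisation in place of the three-point identity.} We subtract
from the update objective a multiple of the divergence centred at its
minimiser. The result is still convex and has the same slope there, so it has
the same minimiser. This is all that we need to know about the update.
\item \emph{One potential in place of summation by parts.} We track the Bregman
diameter minus the divergence between comparator and gain. This quantity is
non-negative, so an increase in its weight works in our favour and leaves no
correction terms to collect.
\end{enumerate}

Both devices have precedents. Evaluating a loss at the next iterate is the
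look-ahead idea used by Kalai and Vempala~\cite{kalai}, and Bansal and
Gupta~\cite{bansal} survey potential-function proofs. For Bregman divergences,
the conclusion of item~1 is an instance of the proximal inequality
of~\cite{chen}. Obtaining such inequalities from the convexity of an objective
plus a difference of costs is an idea from the theory of descent with general
costs~\cite{leger,evi}. Our contribution is to combine these devices into a
direct proof of the full theorem. The proof invokes no result from any of
these papers.

Section~\ref{sec:setting} defines the update and Section~\ref{sec:regret}
states the regret bounds. Section~\ref{sec:beyond} shows that the argument
requires less structure than the original one. Section~\ref{sec:conclusion}
concludes, and \ref{app:proofs} contains the proofs.

\section{Mirror geometry of the discounted step}\label{sec:setting}
The regret bound holds path by path, so the filter enters only through a
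sequence of convex losses. This section fixes the setting of~\cite{llp} and
lists the three properties of the divergence that the proof uses.

\paragraph{\textbf{Notation and conventions}}
The decision set $\K\subset\mathbb R^k$ is non-empty, compact, and convex. We
fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. Learned gains are written
$\alpha_t$, comparators $\gamma_t$, and the reference gain $\bar\alpha$. All of
them lie in $\K$. We omit the subscripts $\Psi$ and $\K$ used in~\cite{llp}.

\subsection{Divergence and geometric constants}
Let $\Psi$ be differentiable near $\K$ and $\sigma$-strongly convex on $\K$
for the chosen norm, where $\sigma>0$. Its Bregman divergence is
\[
  \B(u,a):=\Psi(u)-\Psi(a)-\langle\nabla\Psi(a),u-a\rangle .
\]
The following hold for $u,a,b\in\K$, directly from the definitions.
\begin{itemize}
\item[(B1)] $\B(u,a)\ge\frac{\sigma}{2}\|u-a\|^2$.
\item[(B2)] $\B(\cdot,a)$ is differentiable, with value zero and gradient zero
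at $a$.
\item[(B3)] $\B(\cdot,a)$ is convex on $\K$, and $\B(\cdot,a)-\B(\cdot,b)$ is
affine, because $\Psi(u)$ cancels.
\end{itemize}
The diameter, which is assumed finite, and the path increment are
\[
  \Omega:=\sup_{u,a\in\K}\B(u,a),
  \qquad
  \Delta(u,v):=\sup_{a\in\K}\{\B(u,a)-\B(v,a)\}.
\]

\subsection{The gain update}
For $t=1,\ldots,N$, let $\ell_t:\K\to\mathbb R$ be a convex loss, $\eta_t>0$ a
learning rate, and $\rho_t\in[0,1]$ a persistence parameter. From any
$\alpha_1\in\K$, the learner takes $\xi_t\in\partial\ell_t(\alpha_t)$ and sets
\begin{equation}\label{eq:update}
  \alpha_{t+1}=\argmin_{u\in\K}
  \big\{\eta_t\langle\xi_t,u\rangle+(1-\rho_t)\B(u,\bar\alpha)
  +\rho_t\B(u,\alpha_t)\big\}.
\end{equation}
The objective is continuous and strictly convex on a compact convex set, so
this defines $\alpha_{t+1}$ uniquely. Put
\[
  \kappa_t:=\frac{1-\rho_t}{\eta_t},\qquad w_t:=\frac{\rho_t}{\eta_t},
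  \qquad\text{so that}\qquad \kappa_t+w_t=\frac1{\eta_t}.
\]

\begin{remark}[Link recursions]\label{rem:link}
Suppose that $\nabla\Psi=g^{-1}$ for a gain link $g$, and let
$\vartheta_{t+1}:=(1-\rho_t)g^{-1}(\bar\alpha)+\rho_tg^{-1}(\alpha_t)-\eta_t\xi_t$.
The objective in Eq.~\eqref{eq:update} has gradient
$g^{-1}(u)-\vartheta_{t+1}$. Hence $\alpha_{t+1}=g(\vartheta_{t+1})$ whenever
$g(\vartheta_{t+1})\in\K$.
\end{remark}

\section{Dynamic regret of the discounted step}\label{sec:regret}
We first state the sharper of the two bounds in~\cite[Theorem~5.6]{llp}. The
looser bound, the projected case, and the expected versions follow from it.

\begin{theorem}[Dynamic regret; Lillo, Livieri, and Palmari]\label{thm:main}
In the setting of Section~\ref{sec:setting}, suppose that
$w_1\le\cdots\le w_N$. Then every $\gamma_1,\ldots,\gamma_N\in\K$ satisfies
\begin{equation}\label{eq:main}
\begin{aligned}
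  \sum_{t=1}^N\{\ell_t(\alpha_t)-\ell_t(\gamma_t)\}
  \le{}& w_N\Omega+\sum_{t=2}^N w_{t-1}\Delta(\gamma_t,\gamma_{t-1})
  +\frac1{2\sigma}\sum_{t=1}^N\eta_t\|\xi_t\|_*^2\\
  &+\sum_{t=1}^N\kappa_t
  \{\B(\gamma_t,\bar\alpha)+\B(\alpha_{t+1},\alpha_t)\}.
\end{aligned}
\end{equation}
\end{theorem}
\seeproof{app:main}

The proof compares two values of one function. Its value at the next gain
accounts for the gradient energy and for $\kappa_t\B(\alpha_{t+1},\alpha_t)$.
Its value at the comparator accounts for all the other terms. Boundary iterates
and the endpoints $\rho_t\in\{0,1\}$ need no separate treatment.

\begin{corollary}[Non-increasing learning rates]\label{cor:loose}
If, in addition, $\eta_1\ge\cdots\ge\eta_N$, then
\begin{equation}\label{eq:loose}
\begin{aligned}
  \sum_{t=1}^N\{\ell_t(\alpha_t)-\ell_t(\gamma_t)\}
  \le{}& \frac{\Omega}{\eta_N}
  +\sum_{t=2}^N\frac{\Delta(\gamma_t,\gamma_{t-1})}{\eta_t}
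  +\frac1{2\sigma}\sum_{t=1}^N\eta_t\|\xi_t\|_*^2\\
  &+\sum_{t=1}^N\kappa_t\{\B(\gamma_t,\bar\alpha)+\Omega\}.
\end{aligned}
\end{equation}
Projected mirror descent, the case $\rho_t\equiv1$, satisfies this bound
without the last sum for every non-increasing sequence of learning rates.
\end{corollary}
\seeproof{app:cors}

In a score-driven filter, $\ell_t(a)$ is the negative log predictive density of
the next observation under gain $a$. Let $\mathcal F_t$ be the information at
date $t$. As in~\cite{llp}, let $J_{t+1\mid t}$ be a version of the conditional
loss such that $J_{t+1\mid t}(a)=\mathsf E[\ell_t(a)\mid\mathcal F_t]$ for
every $\mathcal F_t$-measurable gain $a$ with integrable loss.

\begin{corollary}[Expected regret]\label{cor:expected}
Suppose that the hypotheses of Theorem~\ref{thm:main} hold almost surely and
that $\alpha_t$ and $\gamma_t$ are $\mathcal F_t$-measurable. If
$\ell_t(\alpha_t)$, $\ell_t(\gamma_t)$, and the right-hand side of
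Eq.~\eqref{eq:main} are integrable, then
$\sum_{t=1}^N\mathsf E[J_{t+1\mid t}(\alpha_t)-J_{t+1\mid t}(\gamma_t)]$ is at
most the expectation of that right-hand side. For non-increasing learning
rates, the same holds with Eq.~\eqref{eq:loose} in place of
Eq.~\eqref{eq:main}.
\end{corollary}
\seeproof{app:cors}

\section{Penalties without a three-point identity}\label{sec:beyond}
The proof of Theorem~\ref{thm:main} never refers to $\Psi$, and it uses (B3)
only to show that one function is convex. It therefore covers some penalties to
which the original argument does not apply.

\begin{proposition}[General penalties]\label{prop:general}
Let $\B$ be any bounded function on $\K\times\K$ that satisfies (B1) and (B2).
Suppose that
\begin{equation}\label{eq:general}
  u\mapsto(1-\rho_t)\B(u,\bar\alpha)+\rho_t\{\B(u,a)-\B(u,b)\}
\end{equation}
is convex on $\K$ for all $a,b\in\K$ and all $t$. Then Theorem~\ref{thm:main}
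holds for any choice of minimisers in Eq.~\eqref{eq:update}.
\end{proposition}
\seeproof{app:general}

\begin{example}[Mobility-weighted quadratic penalty]\label{ex:mobility}
Take $\K=[0.3,0.7]$ and $\B(u,a)=(u-a)^2/\{2m(a)\}$, where $m(a)=a(1-a)$ is the
local mobility of the logistic link. Since $0.21\le m\le0.25$ on $\K$, this
penalty is bounded and satisfies (B1) and (B2) with $\sigma=4$. The function in
Eq.~\eqref{eq:general} has second derivative at least $4-\rho_t/0.21$. Thus
Proposition~\ref{prop:general} applies whenever every $\rho_t\le0.84$.

Let $F_t$ denote the objective in Eq.~\eqref{eq:update}. Step~1 of the proof
of~\cite[Theorem~5.6]{llp} establishes
$F_t(u)-F_t(\alpha_{t+1})\ge\B(u,\alpha_{t+1})$, which is false for this
penalty. Take $\alpha_t=\bar\alpha=0.5$ and $\eta_t\xi_t=0.4$. Then
$F_t(u)=0.4u+2(u-0.5)^2$ and $\alpha_{t+1}=0.4$. For $u\ne0.4$,
\[
  F_t(u)-F_t(\alpha_{t+1})=2(u-0.4)^2
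  <\frac{(u-0.4)^2}{0.48}=\B(u,\alpha_{t+1}).
\]
\end{example}

\section{Conclusion}\label{sec:conclusion}
The dynamic-regret theorem of~\cite{llp} follows from one comparison per date:
a convex function is no larger at the next gain than at the comparator. Once
the divergence is measured down from the diameter, these comparisons add up
directly to the stated bound. The Bregman form of the penalty is needed only
through properties (B1)--(B3).

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:regret}: dynamic regret}

\subsubsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
By (B3), the function
\begin{equation}\label{eq:f}
  f_t(u):=\langle\xi_t,u-\alpha_t\rangle+\kappa_t\B(u,\bar\alpha)
  +w_t\{\B(u,\alpha_t)-\B(u,\alpha_{t+1})\}
\end{equation}
is convex on $\K$. By Eq.~\eqref{eq:update}, $\alpha_{t+1}$ minimises
$f_t+w_t\B(\cdot,\alpha_{t+1})$ on $\K$, so this sum has non-negative slope at
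$\alpha_{t+1}$ in the direction of $\gamma_t$. Its second term has slope zero
there, by (B2). Hence $f_t$ itself has non-negative slope, and convexity gives
$f_t(\alpha_{t+1})\le f_t(\gamma_t)$. We bound the two sides.

\medskip
\noindent\emph{At the next gain.} Let $r=\|\alpha_{t+1}-\alpha_t\|$. From (B1)
and $\kappa_t+w_t=1/\eta_t$,
\begin{equation}\label{eq:lower}
  f_t(\alpha_{t+1})+\kappa_t\B(\alpha_{t+1},\alpha_t)
  \ge-\|\xi_t\|_*\,r+\frac{\sigma r^2}{2\eta_t}
  \ge-\frac{\eta_t\|\xi_t\|_*^2}{2\sigma}.
\end{equation}

\noindent\emph{At the comparator.} Let
$\Phi_t:=w_t\{\Omega-\B(\gamma_t,\alpha_{t+1})\}$, with $w_0:=0$ and
$\gamma_0:=\gamma_1$. Using $w_t\ge w_{t-1}$ and $\B\le\Omega$, and then the
definition of $\Delta$,
\[
  w_t\{\Omega-\B(\gamma_t,\alpha_t)\}
  \ge w_{t-1}\{\Omega-\B(\gamma_t,\alpha_t)\}
  \ge\Phi_{t-1}-w_{t-1}\Delta(\gamma_t,\gamma_{t-1}).
\]
The last term of $f_t(\gamma_t)$ equals $\Phi_t$ minus the left-hand side.
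Since $\xi_t$ is a subgradient,
\begin{equation}\label{eq:upper}
  f_t(\gamma_t)\le\ell_t(\gamma_t)-\ell_t(\alpha_t)
  +\kappa_t\B(\gamma_t,\bar\alpha)
  +w_{t-1}\Delta(\gamma_t,\gamma_{t-1})+\Phi_t-\Phi_{t-1}.
\end{equation}

Insert Eqs.~\eqref{eq:lower} and~\eqref{eq:upper} into
$f_t(\alpha_{t+1})\le f_t(\gamma_t)$ and sum over $t$. As $\Phi_0=0$ and
$\Phi_N\le w_N\Omega$, this gives Eq.~\eqref{eq:main}.
\end{proof}

\subsubsection{Proofs of Corollaries~\ref{cor:loose}
and~\ref{cor:expected}}\label{app:cors}
\begin{proof}
Taking $a=v$ in the definition shows that $\Delta(u,v)\ge0$.
Equation~\eqref{eq:loose} then follows from Eq.~\eqref{eq:main}, because
$w_N\le1/\eta_N$, $w_{t-1}\le1/\eta_{t-1}\le1/\eta_t$, and $\B\le\Omega$. If
$\rho_t\equiv1$, then $\kappa_t=0$ and $w_t=1/\eta_t$ is automatically
non-decreasing. For Corollary~\ref{cor:expected}, take expectations in the
pathwise bound and use $\mathsf E[J_{t+1\mid t}(a)]=\mathsf E[\ell_t(a)]$ for
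$a=\alpha_t$ and $a=\gamma_t$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:beyond}: general penalties}

\subsubsection{Proof of Proposition~\ref{prop:general}}\label{app:general}
\begin{proof}
Up to an affine term, $\eta_tf_t$ is the function in Eq.~\eqref{eq:general}
with $a=\alpha_t$ and $b=\alpha_{t+1}$. Thus $f_t$ is convex. This was the only
use of (B3) in \ref{app:main}, so the rest of that proof applies unchanged.
\end{proof}

\end{document}
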